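\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}[1]{\boldsymbol{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\thh}{\R{\hat\theta}}
\newcommand{\fh}{\R{\hat f}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}
\title{Limits to undersmoothing for log densities and their derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the bandwidth $h$ can be before the familiar kernel orders of bias and variance become unattainable, by any estimator, for a log density or its derivatives at a point. The density is supported on $[0,1]^d$, its logarithm has $p\geq2$ derivatives with a known bound, and the point may be on the boundary. For derivatives of order $1,\dots,p-1$, the familiar orders are attainable until $\log(1/h)$ is proportional to the sample size $n$, and no further. For the log density itself, and for the reciprocal of the density, they are attainable if and only if $\log(1/h)=O(n^{p/(p+d)})$. The same limits govern the estimation of an average across $J$ groups, each with its own density and $n$ observations. The average log density can be estimated at the rate available when all groups share one density if and only if $n$ is at least of order $(\log J)^{1+d/p}$. For its derivatives the threshold is of order $\log J$.
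\end{abstract}

\section{Introduction}

We establish how far an estimator of a log density or its derivatives can be undersmoothed, both in the interior and at the boundary of the support. The limit lies far beyond the bandwidths that existing theory allows. It also depends on the object of interest: the log density reaches its limit well before its derivatives do. These limits matter when estimates from many small samples are averaged, because averaging reduces variance and leaves bias intact.

Our point of departure is \citet{ps2020}, henceforth PS. They observe $n$ independent draws from a univariate density $f$ for which $L=\log f$ has $p=S+1$ derivatives. Their estimator of $L^{(s)}(x)$ has an asymptotic bias of order $h^{p-s}$ and an asymptotic variance of order $1/(nh^{2s+1})$, provided that $nh^3\to\infty$. They then use the estimated derivatives to estimate $L(x)$, with a view to problems in which $f$ enters through a logarithm or a reciprocal. In $d$ dimensions the corresponding orders are
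\begin{equation}\label{eq:orders}
\text{bias}=O(h^{p-s}),\qquad \text{variance}=O\{1/(nh^{2s+d})\}.
\end{equation}
For $f$ and its derivatives, a kernel estimator satisfies \eqref{eq:orders} no matter how small $h$ is. For $L$ and its derivatives, the theory that we know of needs many observations within distance $h$ of $x$. This includes the theory for local likelihood and local moment estimators \citep{loader1996,hjort1996,strahl2020}. Once $nh^d\to0$, the window is empty with probability approaching one, and estimators that rely on it alone break down.

We ask for which $h$ there is \emph{any} estimator that satisfies \eqref{eq:orders} uniformly over densities on $[0,1]^d$ whose logarithms have $p$ derivatives bounded by a given constant. For the derivatives of $L$, we construct one that works for $h$ as small as $e^{-cn}$, and we show that only the constant $c$ can be improved. For $L(x)$ and $1/f(x)$, such an estimator exists if and only if $\log(1/h)=O(n^{p/(p+d)})$. In the univariate local linear case on which PS focus, the two limits for $\log(1/h)$ are thus of order $n$ and $n^{2/3}$. Beyond the second limit, we determine the loss up to constants in the exponent. If $\log(1/h)$ is of smaller order than the relevant limit, then our estimator even has the variance constant that PS obtain with their basic polynomial inputs.

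Lower bounds for the trade--off between bias and variance were obtained by \citet{low1995} for linear functionals in white noise. \citet{derumigny2023} provide general inequalities and apply them to the value of a function at a point, among other objects. In those pointwise problems the object is linear and a single power law describes the trade--off. We use inequalities of the same kind, but the threshold $n^{p/(p+d)}$ comes from a new least favorable family, whose members oscillate in the logarithm of the distance to $x$.

Polynomial approximation of a nonlinear functional, and its dual, moment matching, are established techniques \citep{lepski1999,cai2011}. In nonlinear panel models with individual effects, \citet{beyhum2026} obtain a bias that decays exponentially in the number of periods. Our bias floor $e^{-Cn}$ is of the same nature, and its proof is standard. The additional difficulty here is that the argument of the polynomial, $f(x)$, has no unbiased estimator. We address it by truncating products of kernels along a hyperbola. That device goes back to \citet{smolyak1963} and was used for higher order U--statistics by \citet{robins2008,robins2017}, who estimate integrated functionals. We need it at an order that grows like $\log(1/h)$, and the logarithmic factors that it generates turn out to decide the answer. To our knowledge, both the attainability of \eqref{eq:orders} at these bandwidths and the gap between $L$ and its derivatives are new.

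\section{Estimator}\label{sec:estimator}

Fix integers $d\geq1$ and $p\geq2$ and a number $M>0$. Let $\sF$ be the set of positive densities $f$ on $\sX=[0,1]^d$ for which $L=\log f$ is $p$ times continuously differentiable, with $|\partial^\gamma L|\leq M$ for $1\leq|\gamma|\leq p$. We observe i.i.d.\ $\R x_1,\dots,\R x_n$ with density $f\in\sF$. Since $L$ vanishes somewhere, $1/A\leq f\leq A$ for $A=e^{dM}$.

For a point $x\in\sX$, we consider two kinds of objects $\theta=\theta(f)$.
\begin{itemize}
\item A \emph{derivative} is $\theta=\partial^\alpha L(x)$, where $s=|\alpha|\in\{1,\dots,p-1\}$. We then set $\theta'=1/f(x)$.
\item A \emph{level} is $\theta=\Phi\{f(x)\}$, where $\Phi(t)=\log t$, or $\Phi(t)=t^\lambda$ for some nonzero $\lambda<1$. We then set $\alpha=0$, $s=0$, and $\theta'=\Phi'\{f(x)\}$.
\end{itemize}
Throughout, $h\in(0,1]$, $\ell=\log(e/h)$, and $w=2s+d$. The letters $c,C$ denote positive constants that can change from line to line. They depend only on $p,d,M,\lambda$, and in particular not on $x$.

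Our building blocks are polynomial boundary kernels. For $r\in(0,1]$, let $I_r=\{y\in\sX:\|y-x\|_\infty\leq r\}$. For $|\gamma|<p$, let $K_{\gamma r}$ be the unique function that is a polynomial of degree less than $p$ on $I_r$, vanishes elsewhere, and satisfies
\begin{equation}\label{eq:kernel}
\int K_{\gamma r}(y)q(y)\dif y=\partial^\gamma q(x)\quad\text{for all polynomials $q$ of degree less than $p$.}
\end{equation}
The usual estimator of $\partial^\alpha f(x)$ is $\fh_\alpha=n^{-1}\sum_{i=1}^nK_{\alpha h}(\R x_i)$.

The first step is to write $\theta$ as a power series in $u_0=1-f(x)/A\in[0,1-A^{-2}]$ and in $u_\gamma=\partial^\gamma f(x)$, $0\neq\gamma\leq\alpha$. For a level, we expand $\Phi\{A(1-u_0)\}$ about $u_0=0$. By Fa\`a di Bruno's formula, a derivative equals $u_\alpha/f(x)$ plus a linear combination of terms $u_{\gamma_1}\cdots u_{\gamma_i}/f(x)^i$, where $2\leq i\leq s$ and $\gamma_1,\dots,\gamma_i$ are nonzero and sum to $\alpha$. We expand each $f(x)^{-i}=A^{-i}(1-u_0)^{-i}$. Either way,
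\begin{equation}\label{eq:series}
\theta=\sum_\nu a_\nu\,u_{\gamma_1}\cdots u_{\gamma_k},
\end{equation}
where $\nu=(\gamma_1,\dots,\gamma_k)$ runs over the monomials, $k=k(\nu)$ is the degree, and the coefficients $a_\nu$ are known.

The second step is to split each $u_\gamma$ across bandwidths. Given an input $r\in(0,1/2]$, let $m$ be the smallest nonnegative integer for which $2^mh\geq r$, and let $h_j=2^{m-j}h$ for $j\geq0$. Thus, $h_m=h$ and $r\leq h_0\leq\max(h,2r)$. With the convention that $K_{\gamma h_{-1}}=0$, define
\[
\psi_{0j}=\mathbf 1(j=0)-\frac{K_{0h_j}-K_{0h_{j-1}}}{A},\qquad
\psi_{\gamma j}=K_{\gamma h_j}-K_{\gamma h_{j-1}}\quad(\gamma\neq0).
\]
Then $u_\gamma=\sum_{j\geq0}u_{\gamma j}$, where $u_{\gamma j}=\Exp\psi_{\gamma j}(\R x_1)$.

Finally, let $\rho=1-A^{-2}/2$ and $D=\lceil2(p+1)\ell/\log(1/\rho)\rceil$. For $D\leq n$, our estimator is
\begin{equation}\label{eq:estimator}
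\thh=\sum_{\nu:\,k(\nu)\leq D}a_\nu\R U_\nu,\qquad
\R U_\nu=\frac{(n-k)!}{n!}\sum_{\substack{i_1,\dots,i_k\\ \text{distinct}}}\ \sum_{j_1+\dots+j_k\leq m}\psi_{\gamma_1j_1}(\R x_{i_1})\cdots\psi_{\gamma_kj_k}(\R x_{i_k}),
\end{equation}
with $\R U_\nu=1$ if $k=0$. The essential feature is that the \emph{sum} of the indices is at most $m$. A factor with a very small bandwidth is therefore only multiplied by factors with large ones. The following examples provide intuition.

\begin{ex}\label{ex:level}
Let $d=1$, $p=2$, and $x=0$, so that $K_{0r}(y)=(4-6y/r)/r$ on $[0,r]$. Consider the term $u_0^2$ in the expansion of $L(0)$. If both factors were estimated with bandwidth $h$, then the variance would contain a term of order $(nh)^{-2}$, which violates \eqref{eq:orders} when $nh\to0$. The restriction $j_1+j_2\leq m$ reduces that term to order $(nh)^{-1}\,m/(nh_0)$. In exchange, we omit $m$ products $u_{0j_1}u_{0j_2}$ with positive indices that sum to $m+1$, each of which can be of order $h^2h_0^2$. So we need both $m/(nh_0)$ and $mh_0^2$ to be bounded, which is possible when $m=O(n^{2/3})$.\qed
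\end{ex}

\begin{ex}
In the same setting, consider the term $u_1u_0$ in the expansion of $L'(0)$. An omitted product with $j_1+j_2=m+1$ is now $O(2^{-j_2}h)$. These bounds sum to $O(h)$ however many there are. We can therefore keep $h_0$ fixed and only need $m/n$ to be small.\qed
\end{ex}

\section{Limit results}

We measure the attainability of \eqref{eq:orders} by
\[
\Gamma_n(h)=\inf_{\R T}\ \sup_{f\in\sF}\ \max\Big\{\frac{|\Exp_f\R T-\theta(f)|}{h^{p-s}},\ \sqrt{nh^{w}}\,\sd_f(\R T)\Big\},
\]
where the infimum is over all estimators with finite variance. Here $h$ merely indexes a combination of bias and variance: $\R T$ need not involve a bandwidth. Some estimator satisfies \eqref{eq:orders} uniformly on $\sF$ along a sequence $h=h_n$ exactly when $\Gamma_n(h_n)$ is bounded.

\subsection{Derivatives of $L$}

We begin with the derivatives.

\begin{thm}\label{thm:derivative}
Let $\theta$ be a derivative. If $\ell\leq cn$ then $\Gamma_n(h)\leq C$. Conversely, for all $n\geq1$ and $h\in(0,1]$,
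\[
\Gamma_n(h)\geq\max\{c,\ e^{-Cn}h^{-(p-s)}\}.
\]
\end{thm}

Thus, if one is free to change the estimator, then the condition $nh^3\to\infty$ in PS can be replaced with $h\geq e^{1-cn}$. On the other hand, \eqref{eq:orders} is unattainable if $h\leq e^{-Cn}$ for a large enough $C$.

\subsection{Log density and related objects}

We now turn to levels, for which the obstacle in Example~\ref{ex:level} applies to every estimator. Let
\[
\xi=\ell\,\min(1,\ell/n)^{p/d}.
\]

\begin{thm}\label{thm:level}
Let $\theta$ be a level. For all $n\geq1$ and $h\in(0,1]$,
\[
c\,e^{c\xi}\leq\Gamma_n(h)\leq Ce^{C\xi}.
\]
In particular, $\Gamma_n(h_n)$ is bounded if and only if $\log(1/h_n)=O(n^{p/(p+d)})$.
\end{thm}

\begin{ex}
Let $d=1$, $p=2$, and $h=\exp(-n^{3/4})$. Then \eqref{eq:orders} is attainable for $f(x)$, for $f'(x)$, and for their ratio $L'(x)$. For $L(x)$ and $1/f(x)$, every estimator misses it by a factor of at least $c\exp(cn^{1/4})$. This is so at the boundary as well as in the interior.\qed
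\end{ex}

The lower bound is based on densities of the form
\[
1+a\sum_{j=1}^mh_j^p\cos(\varphi+j\eta)\,b_j,
\]
where $b_j$ is a bump of width $h_j$ with $b_j(x)=1$. We mix over the phase $\varphi$ and the frequency $\eta$ with the signed weight $\cos(k\varphi+m\eta)$. This removes all products of fewer than $k$ bumps. Among products of $k$ bumps, it retains the $\binom{m-1}{k-1}$ whose indices sum to $m$. These products are orthogonal in the likelihood, but they all push $\theta$ in the same direction. The bound follows by taking $k$ proportional to $\xi$.

\section{Asymptotic comparisons}

Strictly inside the above limits, more than the orders is preserved. The first two moments of $\thh$ are then those that the delta method predicts, even if $\fh_\alpha$ is inconsistent.

\begin{thm}\label{thm:linear}
Let $n\to\infty$ and $h\to0$. If $\theta$ is a derivative, assume that $\ell=o(n)$ and take $r=(\ell/n)^{1/(2w)}$. If $\theta$ is a level, assume that $\ell=o(n^{p/(p+d)})$ and take $r=n^{-1/(p+d)}$. Then
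\begin{equation}\label{eq:remainder}
\thh-\theta=\theta'\{\fh_\alpha-\partial^\alpha f(x)\}+\R Z,
\end{equation}
where $\Exp\R Z=o(h^{p-s})$ and $\Var\R Z=o\{1/(nh^w)\}$, uniformly in $f\in\sF$ and $x\in\sX$.
\end{thm}

\begin{ex}
Let $d=1$, let $f$ be fixed, and let $I_h=[x-zh,x+h]$ for a fixed $z\in[0,1]$. PS estimate derivatives using the functions $g_j(t)=(t+z)^j(1-t)$, $j=1,\dots,S$. Their equivalent kernels, the elements of $\Omega^{-1}g'$ in their notation, are polynomials of degree at most $S$ on $[-z,1]$ that reproduce derivatives at zero. By uniqueness, they are the rescaled kernels \eqref{eq:kernel}. Hence $nh^{2s+1}\Var\thh$ is asymptotically equal to the variance in their Theorem~1. For $S=1$ this is $12/\{f(x)(1+z)^3\}$. The same is true for $L(x)$ if their second step uses a uniform kernel.

The bias constants differ. Ours involves $f^{(p)}(x)/f(x)$ where theirs involves $L^{(p)}(x)$, so their estimator retains its advantage at conventional bandwidths if $L$ is close to a polynomial of degree $S$.\qed
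\end{ex}

\section{Applications}

\subsection{Many small samples}

Suppose that there are $J$ independent groups. Group $g$ supplies $n$ i.i.d.\ observations from its own density $f_g\in\sF$, and we wish to estimate $\bar\theta=J^{-1}\sum_g\theta(f_g)$. Data of this kind arise when densities are treated as functional observations \citep[see e.g.][]{qiu2020}. Pooling the data is not an option, since it would deliver $\theta$ at the average density. Define
\[
\sR_{nJ}=\inf_{\R T}\ \sup_{f_1,\dots,f_J\in\sF}\{\Exp(\R T-\bar\theta)^2\}^{1/2},
\]
where $\R T$ can be any function of all $nJ$ observations.

If the densities were known to be equal, then the optimal bandwidth would be $h=(nJ)^{-1/(2p+d)}$ and the optimal rate would be $h^{p-s}$. An average of conventional estimators with this bandwidth satisfies $nh^d\to\infty$ only if $J=o(n^{2p/d})$. The next theorem shows how many groups can in fact be accommodated.

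\begin{thm}\label{thm:groups}
Let $n,J\geq1$, let $h=(nJ)^{-1/(2p+d)}$, and define $\xi$ accordingly.
\begin{enumerate}
\item[(i)] If $\theta$ is a derivative and $\log J\leq cn$, then $ch^{p-s}\leq\sR_{nJ}\leq Ch^{p-s}$.
\item[(ii)] If $\theta$ is a level, then $ch^pe^{c\xi}\leq\sR_{nJ}\leq Ch^pe^{C\xi}$. In particular, $\sR_{nJ}=O(h^p)$ along a sequence $(n,J)$ if and only if $(\log J)^{1+d/p}=O(n)$.
\item[(iii)] In both cases, $\sR_{nJ}\geq ce^{-Cn}$. If $\log J\geq\epsilon n$ for some $\epsilon>0$, then also $\sR_{nJ}\leq Ce^{-cn}$, with constants that can depend on $\epsilon$.
\end{enumerate}
\end{thm}

By parts (i) and (iii), the group size needed to estimate a derivative at the rate $h^{p-s}$ is of order $\log J$. For $d=1$ and $p=2$, the group size needed for the log density is of order $(\log J)^{3/2}$.

\subsection{Auctions}

In the procurement model discussed by PS, the markup at bid $x$ is $\bar F(x)/f(x)$, where $\bar F$ and $f$ are the survivor and density functions of the lowest rival bid. At the bottom of the support the markup is $1/f(0)$, which is a level with $\lambda=-1$. Suppose that each of $J$ markets supplies $n$ independent draws of the lowest rival bid, with a density about which we know only that it belongs to $\sF$ with $d=1$. By Theorem~\ref{thm:groups}, heterogeneity across markets leaves the optimal rate for the average of these markups unchanged exactly when $n$ is at least of order $(\log J)^{1+1/p}$.

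\section{Conclusion}

For smooth log densities on a cube, the usual orders of bias and variance remain attainable long after the kernel window has emptied. They fail for derivatives when $\log(1/h)$ exceeds a multiple of $n$, and for levels as soon as it outgrows $n^{p/(p+d)}$. Neither order depends on the distance to the boundary.

Our estimator is meant to locate these limits. It uses knowledge of $p$ and $M$, and we make no claim about its performance in samples of moderate size. We have also not determined the best constants in the exponents.

\appendix
\section{Proofs}

\subsection{Definitions and basic bounds}

For a vector $j$ of indices, let $|j|$ be the sum of its elements. Let $\tau=(1-\rho)/2$ and $\delta=\{\ell/(nh_0^w)\}^{1/2}$. Note that $m+1\leq2\ell$ and $D\leq C\ell$. On $\sF$, the derivatives of $f$ up to order $p$ are uniformly bounded, as are $\theta$ and $\theta'$.

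The box $I_r$ has sides of length between $r$ and $2r$. Rescaling it to the unit cube yields $|K_{\gamma r}|\leq Cr^{-d-|\gamma|}$. Together with Taylor's theorem, this implies that
\begin{equation}\label{eq:kernelbounds}
\int K_{\gamma r}^2\leq Cr^{-d-2|\gamma|},\qquad\Big|\int K_{\gamma r}f-\partial^\gamma f(x)\Big|\leq Cr^{p-|\gamma|}.
\end{equation}
So $\fh_\alpha$ satisfies \eqref{eq:orders} as an estimator of $\partial^\alpha f(x)$, and
\begin{equation}\label{eq:increments}
|u_{\gamma0}-u_\gamma|\leq Ch_0^{p-|\gamma|},\qquad|u_{\gamma j}|\leq Ch_j^{p-|\gamma|}\quad(j\geq1).
\end{equation}
Since $0\leq u_0\leq\rho-A^{-2}/2$, we have $\sum_j|u_{0j}|\leq\rho$ if $h_0$ is below a small constant. If $s\geq1$, then we likewise have $\sum_j2^{j(p-s)}|u_{0j}|\leq\rho$.

For $i\leq j$, the function $K_{\gamma h_i}$ is a polynomial on $I_{h_j}$. By \eqref{eq:kernel}, $\int K_{\gamma h_i}K_{\gamma h_j}$ therefore takes the same value for all $j\geq i$. The differences $K_{\gamma h_j}-K_{\gamma h_{j-1}}$, $j\geq0$, are hence orthogonal with respect to Lebesgue measure. Because $f\leq A$, it follows for $|\gamma|\leq s$ and any numbers $t_j$ that
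\begin{equation}\label{eq:cov}
\Var\sum_{j=0}^mt_j\psi_{\gamma j}(\R x_1)\leq C\sum_{j=0}^mt_j^2h_j^{-w}.
\end{equation}

Each monomial in \eqref{eq:series} has at most $s$ factors other than $u_0$, and $\sum_{\nu:k(\nu)=k}|a_\nu|\leq C(k+1)^C$. Let $\theta_D$ be the series \eqref{eq:series} truncated at degree $D$. Then $\theta_D$ and its first partial derivatives with respect to the $u_\gamma$ differ from those of the full series by at most
\begin{equation}\label{eq:tail}
C\sum_{k>D}k^C\rho^k\leq C\rho^{D/2}\leq Ch^{p+1}.
\end{equation}

\subsection{Upper bounds}

In this subsection $\R Z$ is defined by \eqref{eq:remainder} for an arbitrary input $r$. We assume that
\begin{equation}\label{eq:small}
h_0\leq c_0,\qquad\delta\leq c_0,
\end{equation}
where $c_0$ is a sufficiently small constant. This implies that $D\leq n$.

\subsubsection{Bias}

\begin{lem}\label{lem:bias}
If $\theta$ is a derivative, then $|\Exp\R Z|\leq Ch_0h^{p-s}$. If $\theta$ is a level, then $|\Exp\R Z|\leq Ch^p\{h_0+\ell h_0^p\exp(C\ell h_0^p)\}$.
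\end{lem}

\begin{proof}
By independence and \eqref{eq:tail},
\begin{equation}\label{eq:omitted}
\Exp\thh-\theta=-\sum_{\nu:\,k(\nu)\leq D}a_\nu\sum_{|j|>m}u_{\gamma_1j_1}\cdots u_{\gamma_kj_k}+O(h^{p+1}).
\end{equation}
Let $\beta=\Exp\fh_\alpha-\partial^\alpha f(x)$, which is $O(h^{p-s})$.

\emph{Derivatives.} Order the factors in each monomial so that $\gamma_1\neq0$. Then $|\gamma_i|\leq s-1$ for $i\geq2$. Let $t=j_2+\dots+j_k$.

Consider first the terms with $t\geq1$. By \eqref{eq:increments}, $\sum_{j_1>m-t}|u_{\gamma_1j_1}|\leq C2^{(t-m)(p-s)}$, also when $t>m$. Further, for $i\geq2$,
\[
\sum_{j\geq1}2^{j(p-s)}|u_{\gamma_ij}|\leq Ch_0^{p-s+1}.
\]
If $j=0$ is included, then this sum is at most $\rho$ when $\gamma_i=0$ and at most $C$ otherwise. One of $j_2,\dots,j_k$ is positive, so the terms with $t\geq1$ in a given monomial total at most
\[
Ck\rho^k\,2^{-m(p-s)}h_0^{p-s+1}=Ck\rho^kh_0h^{p-s}.
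\]

The terms with $t=0$ total $u_{\gamma_20}\cdots u_{\gamma_k0}\sum_{j>m}u_{\gamma_1j}$. If $|\gamma_1|<s$, then this is $O(\rho^kh^{p-s+1})$. The remaining monomials are those of $u_\alpha/f(x)=A^{-1}\sum_{i\geq0}u_\alpha u_0^i$. Since $\sum_{j>m}u_{\alpha j}=-\beta$, they contribute
\[
\frac\beta A\sum_{i<D}u_{00}^i=\{\theta'+O(h_0)\}\beta
\]
to \eqref{eq:omitted}. Summing the other bounds over $\nu$ completes this case.

\emph{Levels.} The monomials are now $a_ku_0^k$. We classify the vectors $j$ in \eqref{eq:omitted} by their number $l$ of positive elements. Since $\sum_{j>m}u_{0j}=\beta/A$ and $\sum_kka_ku_0^{k-1}=-A\theta'$, those with $l=1$ contribute
\[
-\frac\beta A\sum_{k=1}^Dka_ku_{00}^{k-1}=\{\theta'+O(h_0)\}\beta.
\]
For $j\geq1$ we have $|u_{0j}|\leq\tau\varepsilon2^{-jp}$, where $\varepsilon=Ch_0^p\leq1/2$. There are $\binom kl\binom{i-1}{l-1}$ vectors with $l$ positive elements and sum $i$. Moreover, $\binom kl\rho^{k-l}\tau^l\leq(\rho+\tau)^k$ and $\sum_k|a_k|(\rho+\tau)^k\leq C$. The vectors with $l\geq2$ therefore contribute at most
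\[
C\sum_{i>m}2^{-ip}\sum_{l\geq2}\binom{i-1}{l-1}\varepsilon^l
\leq C\sum_{i>m}2^{-ip}\,i\varepsilon^2e^{i\varepsilon}
\leq C(m+1)\varepsilon^22^{-mp}e^{m\varepsilon}.
\]
The claim follows because $\varepsilon2^{-mp}=Ch^p$ and $m+1\leq2\ell$.
\end{proof}

\subsubsection{Variance}

\begin{lem}\label{lem:variance}
For derivatives and levels alike, $\sd(\R Z)\leq C(h_0+\delta)/\sqrt{nh^w}$.
\end{lem}

\begin{proof}
Fix $\nu$ and substitute $\psi_{\gamma j}=u_{\gamma j}+e_{\gamma j}$ in \eqref{eq:estimator}. Then $\R U_\nu-\Exp\R U_\nu=\sum_B\R U_{\nu B}$, where $B$ runs over the nonempty subsets of $\{1,\dots,k\}$. Here $\R U_{\nu B}$ is the U--statistic of order $l=\#B$ with kernel
\[
G_B=\sum_{|j_B|\leq m}t_B(j_B)\prod_{i\in B}e_{\gamma_ij_i}(y_i),\qquad
t_B(j_B)=\sum_{|j_{B^c}|\leq m-|j_B|}\ \prod_{i\notin B}u_{\gamma_ij_i}.
\]
We have $|t_B|\leq C\rho^{k-l}$. By \eqref{eq:cov}, the covariance matrix of $\{e_{\gamma j}(\R x_1)\}_{j\leq m}$ is dominated by $C\operatorname{diag}(h_j^{-w})$. Such inequalities between positive semidefinite matrices carry over to Kronecker products, so
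\[
\Exp G_B^2\leq C^l\rho^{2(k-l)}h_0^{-wl}\sum_{|j_B|\leq m}2^{w|j_B|}
\leq2C^l\rho^{2(k-l)}h_0^{-wl}2^{wm}\binom{m+l-1}{l-1}.
\]
The kernel $G_B$ has mean zero in each argument separately. Hence $\Var\R U_{\nu B}\leq\Exp G_B^2/\binom nl\leq(l/n)^l\,\Exp G_B^2$. Further, $l^l\binom{m+l-1}{l-1}\leq le^l(m+l)^{l-1}$ and $m+l\leq C\ell$. It follows that
\[
\sqrt{nh^w}\,\sd(\R U_{\nu B})\leq C\rho^{k-l}(C\delta)^{l-1}.
\]
Take $c_0$ so small that $C\delta\leq\tau$. The triangle inequality then yields
\[
\sqrt{nh^w}\,\sd\Big(\sum_{\#B\geq2}\R U_{\nu B}\Big)\leq C\delta\sum_{l=2}^k\binom kl\rho^{k-l}\tau^{l-2}\leq C\delta(\rho+\tau)^k.
\]

Now let $B=\{i\}$. For $0\leq j\leq m$, the difference between $t_B(j)$ and $\prod_{i'\neq i}u_{\gamma_{i'}}$ is a sum of products in which at least one index is positive. By \eqref{eq:increments}, it is at most $Ck\rho^kh_0$ in absolute value. By \eqref{eq:cov}, replacing $t_B(j)$ with $\prod_{i'\neq i}u_{\gamma_{i'}}$ thus changes $\R U_{\nu B}$ by a variable whose standard deviation is at most $Ck\rho^kh_0/\sqrt{nh^w}$.

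Summing over $B$ and $\nu$, we conclude that $\thh-\Exp\thh$ equals
\[
\sum_{\gamma\leq\alpha}\frac{\partial\theta_D}{\partial u_\gamma}\,\frac1n\sum_{i=1}^n\sum_{j=0}^me_{\gamma j}(\R x_i),
\]
up to a term whose standard deviation is at most $C(h_0+\delta)/\sqrt{nh^w}$. The sum over $j$ telescopes. By \eqref{eq:kernelbounds}, each term with $\gamma\neq\alpha$ has standard deviation at most $Ch/\sqrt{nh^w}$. By \eqref{eq:tail}, the term with $\gamma=\alpha$ is $\{\theta'+O(h)\}(\fh_\alpha-\Exp\fh_\alpha)$.
\end{proof}

\subsection{Lower bounds}

Reflecting coordinates affects at most the sign of $\theta$, so we take $x\in[0,1/2]^d$. Let $H$ be a smooth function that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. Let $H_1$ be a smooth density supported in $(1/2,1)^d$. For $r\leq1/2$ and $\gamma\in\{0,\alpha\}$, define
\[
b_{\gamma r}(y)=t^\gamma H(t)-\mu H_1(t),\qquad t=(y-x)/r,
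\]
where the number $\mu$ is chosen to make $\int_\sX b_{\gamma r}=0$. Since $x+(0,r)^d\subset\sX$, we have $|\mu|\leq C$. Thus, $b_{\gamma r}$ equals $t^\gamma$ if $\|t\|_\infty\leq1/2$ and vanishes if $\|t\|_\infty\geq1$. Its derivatives of order $i\leq p$ are bounded by $Cr^{-i}$, and $\int_\sX b_{\gamma r}^2\leq C_1r^d$ for a constant $C_1$.

If $\int_\sX v=0$, and $v$ and its derivatives up to order $p$ are bounded by a small enough constant, then $1+v\in\sF$ and $|v|\leq1/2$. Below, $a\in(0,1)$ is a constant that is small enough for this to apply to each of our perturbations $v$.

For a level, write $\Phi(1+t)=\sum_l\Phi_lt^l$. The coefficients with $l\geq1$ are $(-1)^{l-1}/l$ or $\binom\lambda l$. Since $\lambda<1$ and $\lambda\neq0$,
\begin{equation}\label{eq:alternate}
\Phi_1,\Phi_2,\dots\text{ alternate in sign},\qquad|\Phi_l|\geq c/l^2.
\end{equation}

\begin{lem}\label{lem:twopoint}
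Let $v=ah^pb_{\alpha,h/2}$. Then $1+tv\in\sF$ for $t\in[0,1]$, $\int v^2\leq Ch^{2p+d}$, and $|\theta(1+v)-\theta(1)|\geq ch^{p-s}$.
\end{lem}

\begin{proof}
Only the last claim needs an argument. For a level, it holds because $v(x)=ah^p$. For a derivative, $v=a2^sh^{p-s}(y-x)^\alpha$ near $x$. All higher powers of $v$ vanish to order at least $2s>s$ at $x$, so $\theta(1+v)=a2^s\alpha!\,h^{p-s}$.
\end{proof}

We call a signed measure $\sigma$ on $\sF$ a \emph{contrast} if its total mass is zero and its total variation $\|\sigma\|$ is at most one. For a contrast, define
\[
\Delta(\sigma)=\Big|\int\theta(f)\dif\sigma(f)\Big|,\qquad
P_\sigma=\int f^{\otimes n}\dif\sigma(f),\qquad
Q(\sigma)=\int_{\sX^n}P_\sigma^2.
\]

\begin{lem}\label{lem:floor}
For derivatives and levels alike, there is a contrast with $P_\sigma=0$ and $\Delta(\sigma)\geq e^{-Cn}$.
\end{lem}

\begin{proof}
For $t\in[0,a]$, let $f_t=1+tb_{0,1/2}$ in the case of a level, and $f_t=1+tb_{0,1/2}+ab_{\alpha,1/2}$ in the case of a derivative. Then $\theta(f_t)$ equals $\Phi(1+t)$ or $a2^s\alpha!/(1+t)$, respectively. With $N=n+1$, its $N$th derivative in $t$ is at least $cN!\,N^{-2}2^{-N}$ in absolute value.

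Let $\sigma$ put mass $(-1)^i2^{-N}\binom Ni$ on $f_{ia/N}$, for $i=0,\dots,N$. Because $f_t^{\otimes n}$ is a polynomial of degree at most $n$ in $t$, we have $P_\sigma=0$. By the mean value theorem for finite differences, $\Delta(\sigma)\geq c\{a/(4N)\}^NN!\,N^{-2}\geq e^{-Cn}$.
\end{proof}

The next lemma is the one that separates levels from derivatives.

\begin{lem}\label{lem:main}
Let $\theta$ be a level. There is a constant $C_2$ such that, whenever $\xi\geq C_2$, some contrast satisfies $\Delta(\sigma)\geq ch^pe^{c\xi}$ and $Q(\sigma)\leq Cnh^{2p+d}$.
\end{lem}

\begin{proof}
\emph{Construction.} Fix $\kappa\in(0,1/2]$ such that $256C_1\kappa^d\leq e^{-2}$. In this proof, let
\[
r=\kappa\min(1,\ell/n)^{1/d},\quad m=\lfloor\log_2(r/h)\rfloor,\quad h_j=2^{m-j}h,\quad\varepsilon=ah_0^p,\quad k=\lfloor\varepsilon m/8\rfloor,
\]
so that $r/2<h_0\leq r$. If $\xi\geq1$, then $r=\kappa(\xi/\ell)^{1/p}\geq\kappa/\ell$, and hence
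\[
m\geq\frac{\ell-1-\log(\ell/\kappa)}{\log2}-1.
\]
Since $\ell\geq\xi\geq C_2$, a large enough $C_2$ ensures that $m\geq\ell$ and that $\varepsilon m\geq a(\kappa/2)^p\xi\geq8$. Consequently,
\begin{equation}\label{eq:parameters}
1\leq k\leq m,\qquad k\geq\varepsilon m/16\geq c\xi,\qquad nh_0^d\leq\kappa^dm.
\end{equation}

Let $b_j=b_{0h_j}$. These functions are orthogonal: if $i<j$ then $b_i=1$ on the support of $b_j$, and $b_j$ integrates to zero. For $\varphi,\eta\in[0,2\pi]$, define
\[
v=\varepsilon\sum_{j=1}^m2^{-jp}\cos(\varphi+j\eta)\,b_j.
\]
The derivatives of $b_j$ vanish unless $h_j/2<\|y-x\|_\infty<h_j$, and these sets are disjoint. Since $\varepsilon2^{-jp}=ah_j^p$, the function $v$ and its derivatives up to order $p$ are bounded by $Ca$, whatever the value of $m$. So $1+v\in\sF$. Let $\sigma$ be the image of $(2\pi)^{-2}\cos(k\varphi+m\eta)\dif\varphi\dif\eta$ under the map $(\varphi,\eta)\mapsto1+v$. This is a contrast.

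For $j\in\{1,\dots,m\}^l$, writing the cosines as sums of complex exponentials yields
\begin{align*}
\Pi(j)&:=\frac1{(2\pi)^2}\iint\cos(k\varphi+m\eta)\prod_{i=1}^l\cos(\varphi+j_i\eta)\dif\varphi\dif\eta\\
&\phantom{:}=2^{-l}\,\#\Big\{\varsigma\in\{-1,1\}^l:\ \sum_i\varsigma_i=k,\ \sum_i\varsigma_ij_i=m\Big\}.
\end{align*}
Thus, $0\leq\Pi(j)\leq1$, and $\Pi(j)=0$ unless $l=k+2i$ for an integer $i\geq0$.

\emph{Separation.} Since $b_j(x)=1$,
\[
\int\theta\dif\sigma=\sum_{l\geq1}\Phi_l\,\varepsilon^l\sum_{j\in\{1,\dots,m\}^l}2^{-p|j|}\Pi(j).
\]
Only values of $l$ with the parity of $k$ occur, so by \eqref{eq:alternate} all nonzero terms have the same sign. We retain those with $l=k$, for which $\Pi(j)=2^{-k}\mathbf 1(|j|=m)$. There are $\binom{m-1}{k-1}\geq(m/k)^{k-1}$ vectors with $|j|=m$. Using $\varepsilon m\geq8k$ and \eqref{eq:parameters}, we obtain
\[
\Delta(\sigma)\geq\frac c{k^2}\,\varepsilon2^{-mp}\Big(\frac{\varepsilon m}{2k}\Big)^{k-1}\geq ch^p\,\frac{4^{k-1}}{k^2}\geq ch^p2^k\geq ch^pe^{c\xi}.
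\]

\emph{Distance.} Expand $(1+v)^{\otimes n}$ as a sum over subsets of the $n$ coordinates. Because $\int v=0$, terms that belong to different subsets are orthogonal, also after integration with respect to $\sigma$. Let $V=C_1\varepsilon^2h_0^d$ and $q=2^{-(2p+d)}$, so that $\varepsilon^22^{-2jp}\int b_j^2\leq Vq^j$. The orthogonality of the $b_j$ and the inequality $\Pi^2\leq\Pi$ imply that
\[
Q(\sigma)\leq\sum_{l\geq1}\frac{(nV)^l}{l!}\,W_l,\qquad W_l=\sum_{j\in\{1,\dots,m\}^l}q^{|j|}\Pi(j).
\]
Let $l=k+2i$, and fix a vector $\varsigma$ with $k+i$ positive and $i$ negative signs. Suppose that the indices with a negative sign are given and sum to $t$. The other indices must then sum to $m+t$, so that $|j|=m+2t$. By the binomial theorem, the number of ways to choose them is at most
\[
\binom{m+t-1}{k+i-1}\leq\Big(\frac mk\Big)^{k+i-1}\Big(1+\frac km\Big)^{m+t}\leq\Big(\frac mk\Big)^{k+i-1}e^k2^t.
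\]
The sum of $(2q^2)^t$ over the indices with a negative sign is at most $\{2q^2/(1-2q^2)\}^i\leq1$. There are at most $2^l$ vectors $\varsigma$, so $W_{k+2i}\leq q^me^k(m/k)^{k+i-1}$.

Let $\zeta=nVm/k^2$. By \eqref{eq:parameters}, $\zeta\leq256C_1nh_0^d/m\leq e^{-2}$. Since $(k+2i)!\geq e^{-k}k^{k+2i}$ and $m\geq k$, we conclude that
\[
Q(\sigma)\leq q^me^{2k}\sum_{i\geq0}\Big(\frac{nV}k\Big)^{k+2i}\Big(\frac mk\Big)^{k+i-1}
\leq nVq^me^{2k}\sum_{i\geq0}\zeta^{k+2i-1}\leq CnVq^m\leq Cnh^{2p+d}.\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{thm:derivative} and \ref{thm:level}]
We start with the upper bounds. The estimator $\R T=0$ shows that $\Gamma_n(h)\leq Ch^{-p}\leq Ce^{p\ell}$. This suffices if $h>c_0$. For a level, it also suffices if $\ell>cn$, because then $\ell\leq C\xi$.

So let $h\leq c_0$ and $\ell\leq cn$, and use $\thh$ with $r=\{\ell/(c_0^2n)\}^{1/w}$. If $c$ is small enough, then \eqref{eq:small} holds. For a level, we moreover have $\ell h_0^p\leq\ell h^p+\ell(2r)^p\leq C+C\xi$. Both upper bounds now follow from \eqref{eq:remainder}, \eqref{eq:kernelbounds}, and Lemmas \ref{lem:bias} and~\ref{lem:variance}.

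For the lower bounds, suppose that $\R T$ has absolute bias at most $Gh^{p-s}$ and standard deviation at most $G/\sqrt{nh^w}$ throughout $\sF$. Along the path $1+tv$ in Lemma~\ref{lem:twopoint}, the mean of $\R T$ is a polynomial in $t$, and the Fisher information is at most $2n\int v^2$. By the Cram\'er--Rao inequality, the mean changes by at most
\[
CG\{nh^{2p+d}/(nh^w)\}^{1/2}=CGh^{p-s}
\]
between $t=0$ and $t=1$. Hence $ch^{p-s}\leq(2+C)Gh^{p-s}$, which yields $G\geq c$.

For any contrast, $\int\Exp_f\R T\dif\sigma(f)=\int_{\sX^n}(T-\Exp_1\R T)P_\sigma$, where $\Exp_1$ refers to the uniform density. The Cauchy--Schwarz inequality therefore implies that
\[
\Delta(\sigma)\leq Gh^{p-s}+G\{Q(\sigma)/(nh^w)\}^{1/2}.
\]
With Lemma~\ref{lem:floor} we get $G\geq e^{-Cn}h^{-(p-s)}$. For a level with $\xi\geq C_2$, Lemma~\ref{lem:main} gives $G\geq ce^{c\xi}$. If $\xi<C_2$, then that bound follows from $G\geq c$. Finally, $\xi$ is bounded if and only if $\ell=O(n^{p/(p+d)})$.
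\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In both cases $h_0\leq\max(h,2r)\to0$. For a derivative, $\delta^2\leq(\ell/n)^{1/2}\to0$. For a level, $\delta^2\leq\ell n^{-p/(p+d)}\to0$ and $\ell h_0^p\leq\ell h^p+2^p\ell n^{-p/(p+d)}\to0$. Apply Lemmas \ref{lem:bias} and~\ref{lem:variance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
\emph{Upper bounds.} Averaging a single--sample estimator across groups shows that, for every $h_*\in(0,1]$,
\[
\sR_{nJ}\leq\Gamma_n(h_*)\{h_*^{p-s}+(nJh_*^w)^{-1/2}\}.
\]
For (i) and (ii), take $h_*=h$ and apply Theorems \ref{thm:derivative} and~\ref{thm:level}. If the constant in (i) is small enough, then the condition of Theorem~\ref{thm:derivative} holds unless $n$, and hence $J$, is below a constant. In that case the bound is trivial.

For (iii), we can again assume that $n$ exceeds a constant. Choose $h_*$ such that $\log(e/h_*)=c_*n$. If $c_*$ is small enough, depending on $\epsilon$, then $\Gamma_n(h_*)\leq Ce^{c_*n/2}$ and the expression in braces is at most $Ce^{-c_*n}$.

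\emph{Lower bounds.} Let $P_+,P_-$ be two distributions of the data with chi--square divergence $\chi^2=\int(\mathrm dP_+/\mathrm dP_-)^2\dif P_--1$. For any numbers $\mu_+,\mu_-$ and any $\R T$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:testing}
|\mu_+-\mu_-|\leq\Exp_+|\R T-\mu_+|+\Exp_+|\R T-\mu_-|\leq\big(1+\sqrt{1+\chi^2}\big)\max_\pm\{\Exp_\pm(\R T-\mu_\pm)^2\}^{1/2}.
\end{equation}
First let all groups have density $1+v$ under $P_+$ and density $1$ under $P_-$, with $v$ as in Lemma~\ref{lem:twopoint}. Since $nJh^{2p+d}=1$, we have $1+\chi^2=(1+\int v^2)^{nJ}\leq C$. Hence
\begin{equation}\label{eq:oracle}
\sR_{nJ}\geq ch^{p-s},
\end{equation}
which completes the proof of (i).

Next, given a contrast $\sigma$, draw $f_1,\dots,f_J$ independently from one of the probability measures
\[
\pi_\pm=(1-\|\sigma\|/2)\,\pi_0+(|\sigma|\pm\sigma)/2,
\]
where $\pi_0$ is the point mass at the uniform density. The two marginal densities of a group's data are at least $1/2$ and differ by $P_\sigma$. So $1+\chi^2\leq\{1+2Q(\sigma)\}^J$. The prior means $\mu_\pm$ of $\bar\theta$ differ by $\Delta(\sigma)$, and its prior standard deviations are at most $CJ^{-1/2}$. If $JQ(\sigma)\leq C$, then \eqref{eq:testing} therefore implies that
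\begin{equation}\label{eq:mixture}
\Delta(\sigma)\leq C(\sR_{nJ}+J^{-1/2}).
\end{equation}
The contrasts in Lemmas \ref{lem:floor} and~\ref{lem:main} both meet this condition.

By \eqref{eq:oracle}, $\sR_{nJ}\geq c(nJ)^{-1/2}$. Lemma~\ref{lem:floor} and \eqref{eq:mixture} then give $e^{-Cn}\leq C\sqrt n\,\sR_{nJ}$, which completes the proof of (iii).

For (ii), the bound \eqref{eq:oracle} suffices whenever $\xi$ is below a constant. This covers the case $J^{-1/2}>h^p$, in which $J^d<n^{2p}$ and hence $\ell\leq C(1+\log n)$. It remains to consider $J^{-1/2}\leq h^p$ and $\xi\geq C_2$. Then $J^{-1/2}\leq C\sR_{nJ}$ by \eqref{eq:oracle}, so Lemma~\ref{lem:main} and \eqref{eq:mixture} give $\sR_{nJ}\geq ch^pe^{c\xi}$. The last assertion in (ii) follows because $\ell=1+\log(nJ)/(2p+d)$ and $\log n=O(n^{p/(p+d)})$.
\end{proof}

\end{document}
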